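\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\large\textbf{Half a Lattice: The Payoff Sets of\\ Bayesian Matching with Transfers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine which sets of workers' payoffs can be Bayesian stable in one-to-one
matching with transfers, holding fixed the type profile, the firms' information
and the set of matched agents, and allowing auxiliary agents. \citet{li} proves
that these payoffs form a lattice when values are comonotone and posteriors are
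independent across workers. The possible sets are then exactly the nonnegative
\emph{polytropes}, the polytopes defined by bounds on payoffs and their
differences. If independence is weakened to the requirement that a worker's
willingness to move is never good news about the worker he would replace, they
are exactly the nonnegative \emph{tropical polytopes}. Joins survive, but meets
and firm-optimal outcomes can fail when matchings tie in surplus. Under
comonotonicity alone, every finite union of nonnegative polytropes occurs. I also
settle Li's question about firms that observe their own workers. With at least
three workers, a common knowledge event guarantees joins and meets for a fixed
matched set if and only if no two workers' types reveal the same nontrivial fact
on it. Finally, when the matched set may vary, additively separable markets with
correlated types generate every finite partial order, and deciding whether they
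have a stable outcome is NP-hard when the prior is given in factored form.

\medskip
\noindent\textsc{Keywords.} Matching, transfers, Bayesian stability, lattice,
tropical convexity.

\noindent\textsc{JEL classification.} C78, D82.
\end{abstract}

\section{Introduction}

What does the set of stable payoffs look like? Under complete information the
answer is classical. The stable payoffs of an assignment game form a lattice
\citep{ss}. Any two stable outcomes have a \emph{join}, which gives each worker
the better of his two payoffs, and a \emph{meet}, which does the same for each
firm. The workers' payoffs form a polytope described by bounds on individual
payoffs and on differences of payoffs \citep{quint}. Such a polytope is now called
a \emph{polytrope}.

\citet{li} extends the lattice theorem to workers with private information. Two
outcomes that are stable at the same type profile and under the same information,
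and that match the same agents, have a join and a meet under either of two
hypotheses. The first is additive separability of workers' values. The second
combines \emph{comonotonicity}, under which the types keenest on a firm are the
most valuable to it, with \emph{posterior independence} across workers. Li leaves
open which correlations can be allowed, whether any restriction on values is
needed if firms observe their own workers, and which information structures
support a stable outcome. This paper measures how far the theorem extends by
constructing the payoff sets that arise beyond its hypotheses.

Li attributes the classical properties to two features of a job offer: its
acceptance should not lower the firm's opinion of the recruit, and should not
raise its opinion of the incumbent. Comonotonicity secures the first. Independence
secures more than the second, since it also excludes bad news about the incumbent.
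I therefore impose the second feature directly and call it \emph{no good news}.

This condition preserves Li's firm-side and generic theorems, but only half of the
theorem on joins and meets. Joins always exist. Meets need not, and the payoff set
need not be convex. It is a \emph{tropical polytope}: a bounded set defined by
inequalities such as $x_3\le\max\{x_1,x_2\}$. The main result is that every
nonnegative tropical polytope occurs, so no further restriction can be proved. It
is the middle row of an exact classification, which concerns a fixed set of
matched agents and allows auxiliary agents.

\begin{center}\small
\begin{tabular}{llcc}
\toprule
Comonotonicity and & Possible nonnegative sets & Joins & Meets\\
\midrule
posterior independence & all polytropes & always & always\\
no good news & all tropical polytopes & always & can fail\\
nothing else & all finite unions of polytropes & can fail & can fail\\
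\bottomrule
\end{tabular}
\end{center}

No market of any kind produces a set outside the last row. The constructions need
only uninformed firms, at most two types per worker, and arbitrarily weak
correlation within disjoint pairs of workers. They use workers with equal expected
productivity. Ties of some kind are unavoidable in the middle row, because for
generic firm values all stable outcomes there use the same matching.

The next result answers the question about observability. If every firm knows its
own worker's type, outcomes with the same matched agents have joins and meets for
all values and priors, provided that no two workers' types reveal the same
nontrivial fact on the firms' common knowledge event. With three or more workers
this proviso is necessary. Without it, every finite union of nonnegative
polytropes again occurs.

The last result concerns additive separability. Li shows that stable payoffs then
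form a lattice outside an exceptional set of firm values. On the exceptional set,
with correlated types, I obtain every finite partial order. The same construction
shows that existence for a given information structure is NP-hard when the prior
is given in factored form.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:corr},
\ref{sec:obs} and~\ref{sec:sep} treat correlation, observability and separability.
Section~\ref{sec:end} concludes, and the Appendix contains the proofs.

\paragraph{Related literature.}
Stability with privately informed workers is studied by \citet{lmps}, and
\citet{peralta} proves a Lone Wolf theorem for their belief-free notion. The
Bayesian notion is due to \citet{liu} and \citet{chenhu}. Comparing outcomes under
a common information structure is an idea that Li credits to \citet{hu}. The
closest paper is \citet{li}. Lemmas~\ref{lem:opp} and~\ref{lem:const} and the
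alternating-path argument below adapt its proofs to a weaker hypothesis, and
Lemma~\ref{lem:recomb}(a) extends its construction of the join.

Converses to lattice theorems go back to \citet{blair}, who realizes every finite
distributive lattice in a marriage market. \citet{enfaenza} realize every finite
lattice with substitutable choice functions. The markets of Section~\ref{sec:obs}
require one outcome to be stable at several preference profiles, a requirement
studied without transfers by \citet{gangam}. For tropical convexity see \citet{ds}
and \citet{gk}; the word polytrope is from \citet{jk}. \citet{bk} apply tropical
geometry to a different economic question, the existence of competitive
equilibrium.

\section{The model}\label{sec:model}

\subsection{Stable outcomes}

The model is that of \citet{li}. There are finite sets $I$ of workers and $J$ of
firms. Worker $i$ has a type in a finite set $T_i$, and the prior $\beta$ on
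$T=\prod_iT_i$ has full support. If $i$ works for $j$ at the wage $p\in\R$ and the
profile is $s$, he receives $a_{ij}(s)+p$ and the firm receives $b_{ij}(s)-p$. Both
$a_{ij}$ and $b_{ij}$ depend on $s_i$ only. Unmatched agents receive zero.

Firm $j$'s information is a partition $\Pi_j$ of $T$. The firm is
\emph{uninformed} if $\Pi_j=\{T\}$. The true profile is $t$, and the \emph{common
knowledge event} $K$ is the cell containing $t$ of the finest common coarsening of
the $\Pi_j$. I treat $t$ and $\Pi$ as part of the description of a market. Write
$B_{ij}(s):=\E[b_{ij}\mid\Pi_j(s)]$.

An \emph{outcome} $(\mu,p)$ is a one-to-one matching with a wage $p_i$ for each
employed worker. If $\mu(i)=j$, the payoffs are $u_i(s)=a_{ij}(s)+p_i$ and
$v_j(s)=B_{ij}(s)-p_i$. An offer $q$ from firm $j$ to a worker $i\neq\mu(j)$ has
the \emph{willingness set} $D=\{s:a_{ij}(s)+q>u_i(s)\}$. It \emph{blocks} at $s$ if
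$s\in D$ and
\[
\E[b_{ij}\mid\Pi_j(s)\cap D]-q\ >\ \E[b_{\mu(j)j}\mid\Pi_j(s)\cap D]-p_{\mu(j)}.
\]
The right-hand side is the firm's \emph{re-evaluated payoff}, taken to be zero if
the firm is unmatched.\footnote{This is the condition of \citet{chenhu}, adopted
by Li. I do not treat the variant of \citet{liu}, which truncates the right-hand
side at zero.}

An outcome is \textbf{stable} if, at every $s\in K$, all payoffs are nonnegative
(individual rationality) and no offer blocks. It is \textbf{observable} if, for
every matched firm $j$, the type of $\mu(j)$ is constant on each cell of $\Pi_j$.

Payoff vectors at $t$ are ordered so that a higher vector is weakly better for all
workers and weakly worse for all firms. A \textbf{join} of two stable outcomes is a
stable outcome in which, at $t$, each worker has the larger and each firm the
smaller of its two payoffs. A \textbf{meet} is the reverse. For $M\subseteq I\cup
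J$, let $X_M$ be the set of vectors $(u_i(t))_{i\in I}$ of the stable outcomes
whose set of matched agents is $M$.

\subsection{Three classes of payoff sets}

For $x\in\R^n$, put $x_0:=0$, and let $P$ and $R$ range over $\{0,\dots,n\}$.

\begin{definition}
A nonempty bounded set $X\subseteq\R^n$ is a \textbf{polytrope} if it is the
solution set of finitely many inequalities $x_P\le x_R+c$. It is a
\textbf{tropical polytope} if it is the solution set of finitely many inequalities
\begin{equation}\label{eq:trop}
x_P\le\max\{x_{R_1}+c_1,\dots,x_{R_r}+c_r\}.
\end{equation}
\end{definition}

A polytrope is closed under coordinatewise maxima and minima. A tropical polytope
is a finite union of polytropes, as one sees by choosing a maximizer in each
inequality.

A set is \emph{tropically convex} if, whenever it contains $x$ and $y$, it contains
the coordinatewise maximum $\max\{x,y-\lambda\mathbf 1\}$ for every $\lambda\ge0$.
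I use the bounded case of the tropical Minkowski--Weyl theorem
\citep[Theorem~2]{gk}: \emph{$X$ is a tropical polytope if and only if it is the
smallest tropically convex set containing some nonempty finite subset of $\R^n$.}
The points of that subset are called generators.

\begin{lemma}[One matching]\label{lem:one}
In any market, the workers' payoff vectors at $t$ of the stable outcomes with a
given matching form a polytrope, if there are any.
\end{lemma}

Every nonempty $X_M$ is thus a finite union of polytropes. The question is how the
pieces that belong to different matchings fit together.

\begin{definition}
A market \textbf{realizes} a nonempty set $X\subseteq\R^n_+$ if all its stable
outcomes match the same agents, and the stable payoff vectors at $t$ of $n$
designated workers are exactly the points of $X$. The realization is
\textbf{faithful} if every worker's payoff at $t$ is a nondecreasing function of
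those $n$ payoffs, and every firm's is a nonincreasing function of them.
\end{definition}

In a faithful realization, the stable payoff vectors of the whole market are
order-isomorphic to $X$.

\section{Correlated types}\label{sec:corr}

\subsection{No good news about the incumbent}

Assumptions~\ref{a:com} and~\ref{a:ind} are Li's.

\begin{assumption}[Comonotonicity]\label{a:com}
For every worker $i$, firms $j\ne\ell$ and profiles $s,s'$, if
$a_{ij}(s)-a_{i\ell}(s)>a_{ij}(s')-a_{i\ell}(s')$, then $b_{ij}(s)\ge b_{ij}(s')$.
\end{assumption}

\begin{assumption}[No good news]\label{a:ngn}
Let $i\ne k$ be workers, $j\ne\ell$ firms, $c\in\R$, and
$U=\{s:a_{ij}(s)-a_{i\ell}(s)>c\}$. For every cell $F\in\Pi_j$ that meets $U$,
\[
\E[b_{kj}\mid F\cap U]\le\E[b_{kj}\mid F].
\]
\end{assumption}

\begin{assumption}[Posterior independence]\label{a:ind}
Workers' types are independent conditional on each cell of each $\Pi_j$.
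\end{assumption}

Assumption~\ref{a:ind} implies Assumption~\ref{a:ngn}, with equality. Values are
\emph{additively separable} if $a_{ij}(s)=g_i(s_i)+h_{ij}$. In that case
$a_{ij}-a_{i\ell}$ is constant, so Assumptions~\ref{a:com} and~\ref{a:ngn} hold for
every prior. These two assumptions therefore cover both of Li's hypotheses.

\begin{lemma}[Opposition]\label{lem:opp}
Under Assumptions~\ref{a:com} and~\ref{a:ngn}, every stable outcome satisfies
$u_i(s)+v_j(s)\ge a_{ij}(s)+B_{ij}(s)$ for every employed worker $i$, every firm
$j$ and every $s\in K$.
\end{lemma}

Let $(\mu,p)$ and $(\hat\mu,\hat p)$ match the same agents. The pairs of the two
matchings split these agents into connected \emph{components}. Each is a pair
common to both matchings or a cycle with at least two workers. The two outcomes
have \emph{constant gains} if each component $C$ has a number $d_C$ with
\[
\hat u_i(s)-u_i(s)=d_C=v_j(s)-\hat v_j(s)
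\]
for all workers $i\in C$, all firms $j\in C$ and all $s\in K$.

\begin{lemma}[Constant gains]\label{lem:const}
Under Assumptions~\ref{a:com} and~\ref{a:ngn}, any two stable outcomes that match
the same agents have constant gains.
\end{lemma}

\begin{lemma}[Recombination]\label{lem:recomb}
Let $(\mu,p)$ and $(\hat\mu,\hat p)$ be stable outcomes with constant gains.
\begin{enumerate}[label=(\alph*)]
\item Let $\lambda\ge0$. The outcome that uses $\hat\mu$ and the wages
$\hat p_i-\lambda$ on the components with $d_C>\lambda$, and uses $(\mu,p)$
elsewhere, is stable.
\item Suppose that Assumption~\ref{a:ind} holds or that both outcomes are
observable. Then the outcome with matching $\mu$ and wages $p_i+d_C$, for $i\in C$,
is stable and has the same payoffs on $K$ as $(\hat\mu,\hat p)$.
\end{enumerate}
\end{lemma}

Part (a) gives the workers the payoffs $\max\{u,\hat u-\lambda\mathbf 1\}$, which
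is where tropical convexity comes from. Part (b) says that, if offers carry no
news about incumbents, one matching supports all the payoffs.

\begin{theorem}[What survives]\label{thm:pos}
Suppose Assumptions~\ref{a:com} and~\ref{a:ngn} hold.
\begin{enumerate}[label=(\roman*)]
\item If some stable outcome leaves a firm unmatched, that firm's payoff at $t$ is
zero in all stable outcomes.
\item If $b$ lies outside a finite union of affine hyperplanes determined by
$(t,\Pi,\beta,a)$, then all stable outcomes have the same matching, and any two
have a join and a meet.
\item Without any restriction to generic $b$, every nonempty $X_M$ is a tropical
polytope. Any two stable outcomes with matched set $M$ have a join, and among the
stable outcomes with matched set $M$ one is best for all workers and worst for all
firms.
\end{enumerate}
\end{theorem}

Meets are absent from part (iii), and the following example shows why.

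\begin{example}[No meet]\label{ex}
There are four workers and four uninformed firms $A,B,C,D$. Each type is uniform on
$\{-1,+1\}$. The pairs $(s_1,s_3)$ and $(s_2,s_4)$ are independent of each other,
and each has correlation $\frac12$. The values are
\[
\begin{array}{l|c|c}
\text{pair }(i,j)&a_{ij}&b_{ij}\\\hline
(1,C),\ (2,D)&0&1\\
(3,B),\ (4,B)&0&2\\
(3,A),\ (4,A)&0&2-2s_i\\
(1,A),\ (2,A)&s_i-1&1
\end{array}
\]
and $a_{ij}=0$, $b_{ij}=-1$ for all other pairs. Workers 1 and 2 have constant
values to firms, and workers 3 and 4 have constant tastes, so
Assumption~\ref{a:com} holds. Eagerness of worker 1 or 2 to join $A$ is bad news
about worker 3 or 4, and no other firm cares about types, so
Assumption~\ref{a:ngn} holds.

Only the pairs in the first three rows admit an individually rational wage. In a
stable outcome, workers 1 and 2 therefore work for $C$ and $D$ at wages
$x_1,x_2\in[0,1]$. Workers 3 and 4 work for $A$ and $B$, in either order, and
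competition gives them a common wage $y\in[0,2]$.

Firm $A$ can earn almost $1-x_1$ by attracting type $+1$ of worker 1. Its
re-evaluated payoff is $1-y$ if it employs worker 3, and $2-y$ if it employs worker
4. The case of worker 2 is symmetric, and attracting both types of either worker
loses money. So stability amounts to $y\le x_1$ when $A$ employs worker 3, and to
$y\le x_2$ when it employs worker 4. The stable payoffs are described by
\[
y\le\max\{x_1,x_2\}.
\]
The points $(x_1,x_2,y)=(1,0,1)$ and $(0,1,1)$ are stable, and their minimum
$(0,0,1)$ is not.
\end{example}

Firm $A$ expects the same profit from either incumbent, but each exposes the
outcome to a different deviation. Stability needs only one of the two deviations to
be too expensive, and this produces the maximum.

\subsection{The possible payoff sets}

The mechanism of Example~\ref{ex} is enough to write any system of the
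form~\eqref{eq:trop} into a market.

\begin{theorem}[Classification]\label{thm:main}
Let $X\subseteq\R^n_+$ be nonempty.
\begin{enumerate}[label=(\roman*)]
\item $X$ is realized by a market satisfying Assumptions~\ref{a:com}
and~\ref{a:ind} if and only if it is a polytrope.
\item $X$ is realized by a market satisfying Assumptions~\ref{a:com}
and~\ref{a:ngn} if and only if it is a tropical polytope.
\item $X$ is realized by a market satisfying Assumption~\ref{a:com} if and only if
it is a finite union of polytropes. No market realizes any other set.
\end{enumerate}
The markets can be chosen with uninformed firms and at most two types per worker,
and in (i) and (ii) the realization can be made faithful. In (ii) and (iii), types
can be taken independent except within disjoint pairs of workers, whose correlation
is any prescribed $\varepsilon\in(0,1)$.
\end{theorem}

For instance, $\{x\in[0,1]^2:\max\{x_1,x_2\}=1\}$ is a tropical polytope with no
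least element. A market that realizes it faithfully matches the same agents in all
stable outcomes and has no firm-optimal one. Hence neither the meets nor the
firm-optimal outcome in Theorem~6 of \citet{li} survive the passage from
Assumption~\ref{a:ind} to Assumption~\ref{a:ngn}. Weak correlation is offset in the
constructions by dispersed firm values, of order $1/\varepsilon$.

\section{Observability within matched pairs}\label{sec:obs}

Now drop all assumptions on values and priors, and consider observable outcomes.
\citet[Section~7]{li} notes that the Lone Wolf results carry over and asks about
the lattice results. The answer depends on the shape of $K$.

\begin{definition}
Distinct workers $i$ and $k$ \textbf{share a fact} on $K$ if some nonconstant
function on $K$ can be written both as a function of $s_i$ and as a function of
$s_k$.
\end{definition}

This says that the two types have common information in the sense of \citet{gacs}.
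It occurs, for example, if it is commonly known that two workers have the same
ability, but not what that ability is. It does not occur if $K$ is a product set.
Nor does it occur if all information cells are product sets, for then such a
function is constant on every cell in $K$, and hence on $K$.

\begin{theorem}[Observability]\label{thm:obs}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that no two workers share a fact on $K$. Then any two observable
stable outcomes with the same matched set have an observable join and an observable
meet. The workers' payoffs at $t$ in the observable stable outcomes with that
matched set form a polytrope.
\item Fix at least three workers, their type sets, a prior, and
$t\in K\subseteq T$ such that two workers share a fact on $K$. There is a market
with four firms and common knowledge event $K$ in which all stable outcomes are
observable and match the same agents, and two of them have neither a join nor a
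meet.
\item Every nonempty finite union of polytropes in $\R^n_+$ is faithfully realized
by a market in which all stable outcomes are observable.
\end{enumerate}
\end{theorem}

Under observability, the workers on a cycle gain the same amount at each profile.
That amount is a function of each of their types, so it is either constant or a
shared fact. In parts (ii) and (iii), every firm that hires is fully informed and
one idle firm knows only $K$. Two matchings may then pay workers the same at $t$
and differently elsewhere in $K$, where the outcome must also be stable.

\section{Additive separability on the exceptional set}\label{sec:sep}

So far the matched set has been held fixed. Under additive separability it can vary
only for exceptional firm values, and Example~3 of \citet{li} shows that a join and
a meet may then be missing. With correlated types the order is in fact arbitrary.

\begin{theorem}[The exceptional set]\label{thm:sep}
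Consider additively separable markets with uninformed firms and at most two types
per worker.
\begin{enumerate}[label=(\roman*)]
\item For every nonempty $Z\subseteq\{0,1\}^n$ there is such a market in which the
stable payoff vectors at $t$ of $n$ designated workers form exactly $Z$, and every
other agent's payoff at $t$ is the same in all stable outcomes. In particular,
every nonempty finite partial order is the order of stable payoff vectors of such a
market.
\item Deciding whether such a market has a stable outcome is NP-hard when the prior
is given in factored form, with each type either drawn independently or a noisy
copy of one independently drawn type.
\end{enumerate}
\end{theorem}

Separability prevents firms from screening employed workers, but unemployed workers
can still be screened. An incumbent's job can therefore depend on whether a worker
correlated with him is employed elsewhere. The proof uses such dependencies to
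encode a Boolean formula. Unless $\mathrm P=\mathrm{NP}$, part (ii) rules out a
polynomial-time test on these inputs for whether an information structure supports
a stable outcome.

\section{Concluding remarks}\label{sec:end}

Joins and meets rest on different informational conditions. With comonotone values
and a fixed matched set, joins exist as long as offers bring no good news about
incumbents. Bad news is enough to destroy meets, and tropical convexity describes
exactly what remains. I leave two questions.

\paragraph{A fixed prior.} Theorem~\ref{thm:main} chooses the prior and the number
of agents to fit the target set. It does not say which sets arise from a given
prior, or how many auxiliary agents are needed.

\paragraph{Independent types.} Theorem~\ref{thm:sep} relies on correlation. I have
not determined which orders arise across different matched sets under
comonotonicity and posterior independence.

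\appendix
\section{Proofs}

\subsection{Proof for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $\mu$, and give unmatched agents a wage and a value of zero. Individual
rationality on $K$ bounds each wage above and below. Fix $s\in K$, a firm $j$ with
$k=\mu(j)$, and a worker $i\ne k$. Write an offer as $q=p_i+\theta$. Its willingness
set $D_\theta=\{r:a_{ij}(r)+\theta>a_{i\mu(i)}(r)\}$ does not depend on $p$. No such
offer blocks at $s$ if and only if
\[
p_k-p_i\le\inf_{\theta:\,s\in D_\theta}
\bigl(\theta+\E[b_{kj}-b_{ij}\mid\Pi_j(s)\cap D_\theta]\bigr).
\]
The infimum is finite, since the admissible $\theta$ are bounded below. There are
finitely many such constraints. Finally, $u_i(t)$ is $p_i$ plus a constant for an
employed worker, and zero for an unemployed one.
\end{proof}

\subsection{Proofs for Section~\ref{sec:corr}}

\begin{proof}[Proof of Lemma~\ref{lem:opp}]
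Let $\ell=\mu(i)$. If $j=\ell$ there is equality. Otherwise take
$q>u_i(s)-a_{ij}(s)$. The willingness set is $D=\{a_{ij}-a_{i\ell}>p_i-q\}$, and it
contains $s$. By Assumption~\ref{a:com}, each value of $b_{ij}$ on $D$ is at least
each value off $D$, so $\E[b_{ij}\mid\Pi_j(s)\cap D]\ge B_{ij}(s)$. By
Assumption~\ref{a:ngn}, the re-evaluated payoff is at most $v_j(s)$. Since the offer
does not block, $B_{ij}(s)-q\le v_j(s)$. Let $q$ decrease to $u_i(s)-a_{ij}(s)$.
\end{proof}

For two stable outcomes, put $\Delta_i=\hat u_i-u_i$ for workers and
$\Delta_j=v_j-\hat v_j$ for firms. Let $i$ be employed in both. Applying
Lemma~\ref{lem:opp} to $(i,\mu(i))$ in the second outcome and to $(i,\hat\mu(i))$
in the first gives
\begin{equation}\label{eq:chain}
\Delta_{\mu(i)}(s)\le\Delta_i(s)\le\Delta_{\hat\mu(i)}(s)\qquad\text{for all }s\in K.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
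On a common pair, $d_C$ is the difference in wages. On a cycle,
\eqref{eq:chain} forces all the differences at $s$ to equal one number $d(s)$. Fix a
firm $j$ on the cycle, and let $i=\mu(j)$ and $k=\hat\mu(j)$. Up to additive
constants, $d$ equals each of
\[
a_{i\hat\mu(i)}-a_{ij},\qquad a_{kj}-a_{k\mu(k)},\qquad B_{ij}-B_{kj}
\]
on $K$. By the third expression, $d$ is constant on the cells of $\Pi_j$ in $K$.
Suppose $d(s)>d(s')$. Then $d(r)>d(r')$ for all $r\in\Pi_j(s)$ and
$r'\in\Pi_j(s')$. The first two expressions and Assumption~\ref{a:com} give
$b_{ij}(r)\le b_{ij}(r')$ and $b_{kj}(r)\ge b_{kj}(r')$. Averaging and using the
third expression, we get $d(s)\le d(s')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recomb}]
(a) On $K$, worker $i$ receives $\max\{u_i,\hat u_i-\lambda\}\ge0$, and firm $j$
receives $v_j$ or $\hat v_j+\lambda$. So the new outcome is individually rational.

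Suppose that an offer $q$ from $j$ to $i$ blocks it at $s\in K$. If $j$ lies in a
component with $d_C>\lambda$, let $O=(\hat\mu,\hat p)$ and $\lambda_j=\lambda$.
Otherwise let $O=(\mu,p)$ and $\lambda_j=0$. Firm $j$ has the same partner in $O$ as
in the new outcome, and on every event its re-evaluated payoff in $O$ is lower by
$\lambda_j$. By constant gains, worker $i$'s new payoff minus his payoff in $O$ is a
constant $e$ on $K$, and the formula for his new payoff gives $e\ge-\lambda_j$.

The offer $q-e$ in $O$ has the same willingness set within $K$ as the offer $q$ in
the new outcome. Since $\Pi_j(s)\subseteq K$, the firm conditions on the same event,
and its gain from deviating is larger by $e+\lambda_j\ge0$. So $O$ is blocked, a
contradiction.

(b) The payoffs on $K$ are $(\hat u,\hat v)$ by constant gains. Under either
hypothesis, every re-evaluated payoff under $\mu$ or $\hat\mu$ equals the firm's
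payoff. Hence a blocking offer from $j$ to $i$ with $\hat\mu(i)\ne j$ would also
block $(\hat\mu,\hat p)$. If $\hat\mu(i)=j$, the worker's payoff on $K$ is
$a_{ij}+\hat p_i$. An offer accepted at some $s\in K$ then exceeds $\hat p_i$, is
accepted throughout $K$, and yields less than $\hat v_j(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) Take two stable outcomes. The pairs that belong to exactly one of the matchings
form disjoint paths and cycles. Orient a path so that $\mu$ leads from firms to
workers and $\hat\mu$ from workers to firms. By \eqref{eq:chain}, $\Delta(t)$ is
nondecreasing from the first firm on the path to the last.

The first firm $j$ has $\Delta_j(t)\ge0$. This is clear if $j$ is unmatched under
$\hat\mu$. Otherwise $i=\hat\mu(j)$ is unemployed under $\mu$, where he accepts any
offer above $\hat p_i$ throughout $K$, so that $v_j(t)\ge\hat v_j(t)$. Symmetrically,
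the last firm has $\Delta_j(t)\le0$. Thus $\Delta(t)$ vanishes on the path, except
possibly at endpoints who are workers. A firm matched in just one of the outcomes is
an endpoint of a path, which proves (i).

(ii) Let a worker $i$ be an endpoint, employed by $j$ in one outcome. His wage there
is at least $w:=-\min_Ka_{ij}$. If it were larger, an offer strictly between $w$ and
that wage would be accepted throughout $K$ in the other outcome, and would block it
because $\Delta_j(t)=0$. So he earns $a_{ij}(t)-\min_Ka_{ij}$.

Now suppose $\mu\ne\hat\mu$, and take one of the paths or cycles. Sum
$a_{ij}(t)+B_{ij}(t)$ over its $\mu$-pairs and subtract the sum over its
$\hat\mu$-pairs. The result is the difference between its agents' total payoffs in
the two outcomes. On a cycle this is zero by \eqref{eq:chain}. On a path only worker
endpoints contribute, and their payoffs do not involve $b$. So $b$ satisfies one of
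finitely many affine equations. Each is nontrivial, since it is broken by adding a
constant to $b_{ij}$ for one of the pairs involved. (This operation also preserves
Assumptions~\ref{a:com} and~\ref{a:ngn}.)

Off these hyperplanes all stable outcomes have the same matching. Joins and meets
then exist by Lemma~\ref{lem:one}, because a polytrope is closed under maxima and
minima and a matched firm's payoff is a constant minus its worker's.

(iii) By Lemmas~\ref{lem:const} and~\ref{lem:recomb}(a), $X_M$ is tropically convex,
and $\lambda=0$ gives a join. By Lemma~\ref{lem:one}, $X_M$ is a finite union of
polytropes, each of which has finitely many generators. So $X_M$ is the smallest
tropically convex set containing all these generators, and it is a tropical
polytope. The maximum of the generators is its greatest element. By
Lemma~\ref{lem:const}, an outcome that attains it is worst for every firm.
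\end{proof}

The constructions for Theorem~\ref{thm:main} use a normal form. A \emph{program} has
variables $y_1,\dots,y_N$, the constant $y_0=0$, and a bound $W>0$. Each $P\ge1$ has
two finite lists $\Lambda_P^0$ and $\Lambda_P^1$ of inequalities $y_P\le y_R+c$, with
$R\neq P$ and $|c|\le W$. Both lists contain $y_P\le y_0+W$. A \emph{solution} is a
vector $y\ge0$ that, for each $P$, satisfies all the inequalities in at least one of
the two lists.

\begin{lemma}[Programs as markets]\label{lem:prog}
For every program and every $\varepsilon\in(0,1)$ there is a market with uninformed
firms that satisfies Assumptions~\ref{a:com} and~\ref{a:ngn} and faithfully realizes
the set of solutions, provided this set is nonempty. Each worker has at most two
types, and types are independent except within disjoint pairs with correlation
$\varepsilon$. If $\Lambda_P^0=\Lambda_P^1$ for all $P$, all types can be taken
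independent.
\end{lemma}

\begin{proof}
Put $\eta=2W$ and $\alpha=4W$.

\emph{Rings.} For each $P\ge1$ create a ring of $\nu\ge2$ workers and $\nu$ firms,
both indexed modulo $\nu$. Worker $r$ and firm $r+\sigma$, for $\sigma\in\{0,1\}$,
form a \emph{ring pair} of offset $\sigma$. Ring pairs have $a=0$ and $b=\alpha$,
except as modified next.

\emph{Probes.} For each inequality $y_P\le y_R+c$ in each list $\Lambda_P^\sigma$,
choose a ring pair $(k,j)$ of offset $\sigma$ in ring $P$, and a worker $i$ in ring
$R$. If $R=0$, let $i$ be a new worker outside the rings. Take $\nu$ large enough
that no agent is chosen twice. Give $i$ and $k$ the types $\pm1$, with probabilities
$(1+\varepsilon s_is_k)/4$, independently of all other workers. Set
\[
b_{kj}=\alpha-\frac{\eta}{\varepsilon}s_k,\qquad
b_{ij}=\alpha-\eta-c,\qquad
a_{ij}=\begin{cases}0&\text{if }s_i=+1,\\-2\alpha&\text{if }s_i=-1.\end{cases}
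\]
Call $(i,j)$ a \emph{probe}. Workers not chosen have one type. All remaining pairs
have $a=0$ and $b=-1$. The true profile is arbitrary, and $K=T$.

\emph{Step 1: the assumptions hold.} For each worker, either all his values $a$ or
all firms' values $b$ of him are independent of his type. This gives
Assumption~\ref{a:com}. The event $U$ in Assumption~\ref{a:ngn} is nontrivial only
if the moving worker $i$ belongs to a probe $(i,j)$ and one of the two firms is $j$.
It is then independent of the type of every worker other than $i$ and his companion
$k$. If the offering firm is $j$, then $U=\{s_i=+1\}$ and
$\E[b_{kj}\mid U]=\alpha-\eta<\E[b_{kj}]$. Any other offering firm has a constant
value for $k$.

\emph{Step 2: the rings.} Only ring pairs admit an individually rational wage. A
probe would need $2\alpha\le p\le b_{ij}<2\alpha$, and a remaining pair would need
$0\le p\le-1$. So in an individually rational outcome, workers' payoffs do not depend
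on types, and every offer outside a probe is accepted by all types or by none. The
remaining pairs never block, and ring pairs do not block if and only if
$u_r+v_{r+\sigma}\ge\alpha$ for all $r$ and $\sigma$.

Sum these inequalities over $r$ for a fixed $\sigma$. The total payoff in a ring is
$\alpha$ times its number of matched pairs. Hence the whole ring is matched and all
the inequalities are tight. The workers of ring $P$ therefore earn a common amount
$y_P\in[0,\alpha]$, and its firms earn $\alpha-y_P$. The ring pairs form a cycle of
length $2\nu$, so all matched pairs have the same offset $\sigma_P$. Conversely, any
such choice of $(y_P,\sigma_P)$ for all $P$ is individually rational and can be
blocked only by a probe.

\emph{Step 3: the probes.} Consider the probe for $y_P\le y_R+c$ in
$\Lambda_P^\sigma$. Worker $i$ earns $y_R$. An offer that attracts both types exceeds
$2\alpha$, loses money and conveys no news, so it does not block. Offers just above
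$y_R$ attract only type $+1$, and the supremum of their profits is
$\alpha-\eta-c-y_R$.

If $\sigma_P=\sigma$, firm $j$ employs $k$, and its re-evaluated payoff is
$\alpha-\eta-y_P$. Then there is no block if and only if $y_P\le y_R+c$. If
$\sigma_P\ne\sigma$, the re-evaluated payoff is $\alpha-y_P$, and the condition is
$y_P\le y_R+c+\eta$. This is implied by $y_P\le W$, which belongs to
$\Lambda_P^{\sigma_P}$.

Thus the outcome is stable if and only if $y$ satisfies $\Lambda_P^{\sigma_P}$ for
every $P$. Designating one worker in each ring gives a faithful realization.

If the two lists coincide for every $P$, use $\eta=0$ and independent uniform types.
Step 2 is unchanged, and each probe imposes its inequality at both offsets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Each of the three classes is closed under deleting coordinates.
For polytropes and their unions this follows from Fourier--Motzkin elimination, and
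for tropical polytopes from projecting the generators. It therefore suffices to
consider $X_M$. Lemma~\ref{lem:one} gives (iii), and Theorem~\ref{thm:pos}(iii) gives
(ii). In (i), Lemmas~\ref{lem:const} and~\ref{lem:recomb}(b) show that one matching
supports all of $X_M$, which is then a polytrope by Lemma~\ref{lem:one}.

\emph{Sufficiency in (i).} Take the variables $x_1,\dots,x_n$ and a variable $o$
subject to $o\le y_0$, so that $o=0$ in every solution. Write $o$ for $x_0$ in the
inequalities defining $X$. Discard those with the same variable on both sides, which
hold because $X$ is nonempty. Put every inequality in both lists of its left-hand
variable, take $W$ large, and apply Lemma~\ref{lem:prog}.

\emph{Sufficiency in (ii).} Introduce $o$ in the same way. For each inequality
\eqref{eq:trop}, choose $G\ge\max_h|c_h|$, put $z_0=o$, and add new variables
$z_1,\dots,z_r$ subject to
\[
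z_h=\max\{z_{h-1},\ x_{R_h}+c_h+G\}.
\]
For $x\ge0$, \eqref{eq:trop} is then equivalent to $x_P\le z_r-G$. The equation for
$z_h$ is equivalent to the two inequalities $z_{h-1}\le z_h$ and
$x_{R_h}\le z_h-c_h-G$, together with the alternative
\[
z_h\le z_{h-1}\qquad\text{or}\qquad z_h\le x_{R_h}+c_h+G.
\]
Put one branch of the alternative in each list of $z_h$, and put every other
inequality in both lists of its left-hand variable. The new variables are
nondecreasing functions of $x$ and are bounded on $X$. For large $W$, the solutions
are exactly the points of $X$ extended by these functions, and Lemma~\ref{lem:prog}
realizes $X$ faithfully.

\emph{Sufficiency in (iii).} Let $X=X_1\cup\dots\cup X_m$, with each $X_r$ a
polytrope, and choose $V\ge1$ with $X\subseteq[0,V-1]^n$. Let $Y$ be the tropical
polytope of points $(x,z^+,z^-)\in[0,V]^{n+2m}$ such that $V\le\max_rz_r^-$ and
\[
x_P\le\max\{x_R+c,\ z_r^+-1\}
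\]
for each $r$ and each inequality $x_P\le x_R+c$ defining $X_r$. I claim that $X$ is
the projection of the part of $Y$ on which
\begin{equation}\label{eq:switch}
\min\{z_r^+,z_r^-\}=0\qquad\text{for every }r.
\end{equation}
Indeed, at such a point some $z_r^-$ is positive, so $z_r^+=0$ and $x\in X_r$.
Conversely, for $x\in X_r$, take $(z_r^+,z_r^-)=(0,V)$, and take $(V,0)$ at all other
indices.

Realize $Y$ as in (ii), with constants $W,\eta,\alpha$. To impose \eqref{eq:switch},
add for each $r$ two uninformed firms $g_+,g_-$ and two workers $i,k$. Their types
are uniform on $\pm1$, have correlation $\varepsilon$, and are independent of all
other types. For $\tau=\pm1$, let $f_\tau$ be a firm in the ring of $z_r^\tau$, and
set
\[
\begin{array}{c|c|c}
\text{pair}&a&b\\\hline
(i,g_\tau)&W\text{ if }s_i=\tau,\ \ 0\text{ otherwise}&\alpha\\
(k,g_\tau)&0&\alpha+\tau\eta s_k/\varepsilon\\
(i,f_\tau)&0\text{ if }s_i=\tau,\ \ -2\alpha\text{ otherwise}&\alpha
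\end{array}
\]
Also add, for each $g_\tau$, an outside worker with an independent uniform type. He
values $g_\tau$ at $0$ or $-2\alpha$ according to his type, and is worth $\alpha$ to
it. All other new pairs have $a=0$ and $b=-1$. Assumption~\ref{a:com} holds as in
Step 1 above.

Among the new pairs, only $(i,g_\tau)$ and $(k,g_\tau)$ admit an individually
rational wage, and that wage is nonnegative. Firm $g_\tau$ does not block with its
outside worker if and only if it earns at least $\alpha$. Hence in a stable outcome
$g_+$ and $g_-$ employ $i$ and $k$ at zero wages.

Suppose $i$ works for $g_\tau$. An offer from $g_\tau$ to $k$ does not block. An
offer from $g_{-\tau}$ that attracts both types of $i$ exceeds $W$ and does not
block. One that attracts only type $-\tau$ exceeds $-W$ and earns less than
$\alpha+W$, while the re-evaluated payoff is $\alpha+\eta=\alpha+2W$. Offers in the
new pairs with $b=-1$ lose money and carry no news about the offering firm's
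incumbent.

Only the pairs $(i,f_\rho)$, $\rho=\pm1$, remain. The incumbent of $f_\rho$ has a
type independent of $s_i$. As in Step 3, there is no block if and only if $z_r^\rho$
is at most the payoff of type $\rho$ of worker $i$. This reads $z_r^\tau\le W$, which
already holds, and $z_r^{-\tau}\le0$. Either value of $\tau$ is allowed, so the added
agents impose exactly \eqref{eq:switch}. The matched set is the same in all stable
outcomes.
\end{proof}

\subsection{Proof for Section~\ref{sec:obs}}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
(i) Take two observable stable outcomes with the same matched set. If $j$ employs $i$
in one of them, then $j$ knows $i$'s type. In the other outcome, an offer from $j$
that $i$ accepts at $s$ is therefore accepted on all of $\Pi_j(s)$. So the inequality
of Lemma~\ref{lem:opp} holds for this pair, and \eqref{eq:chain} follows.

On a cycle, the common difference $d(s)=\hat u_i(s)-u_i(s)$ is a function of $s_i$ for
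each of at least two workers $i$. It is therefore constant on $K$, and the outcomes
have constant gains. By Lemma~\ref{lem:recomb}(b), the matching of any one observable
stable outcome supports the payoffs of all those with the same matched set. The
conclusions follow from Lemma~\ref{lem:one}, as in Theorem~\ref{thm:pos}(ii).

\medskip
In (ii) and (iii), all unlisted pairs have $a=0$ and $b=-1$. One firm has only
unlisted pairs and the partition $\{K,T\setminus K\}$, so it never hires or blocks.
The other firms are fully informed. The common knowledge event is then $K$, and every
stable outcome is observable. An outcome is stable if and only if, at each $s\in K$,
payoffs are nonnegative and $u_i(s)+v_j(s)\ge a_{ij}(s)+b_{ij}(s)$ for all pairs.

\medskip
(ii) Let workers 1 and 2 share a fact. On $K$, let $\varphi$ be the indicator that
the shared function differs from its value at $t$. Then $\varphi(t)=0$, $\varphi$
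takes the value 1 somewhere on $K$, and it can be computed from $s_1$ or from $s_2$.
For types that do not occur in $K$, set it to 0. With informed firms $A,B,C$, let
\[
\begin{array}{l|c|c}
\text{pair}&a&b\\\hline
(1,A),\ (2,B),\ (3,C),\ (3,A)&0&4\\
(1,B),\ (2,A)&2\varphi&4-2\varphi\\
(1,C)&0&5\varphi-1
\end{array}
\]
The inequalities for $(1,A)$, $(2,B)$ and $(3,C)$ require a total payoff of at least
12 at $t$. So the matching is $\{1A,2B,3C\}$ or $\{1B,2A,3C\}$. The inequalities among
$1,2,A,B$ hold if and only if workers 1 and 2 receive the same wage $y$. Their common
payoff $w$ is then $y$ under the first matching and $y+2\varphi$ under the second.

Let $z$ be the wage of worker 3. The pair $(3,A)$ requires $z\ge w$ throughout $K$,
and the pair $(1,C)$ requires $z\le w$ where $\varphi=1$. The stable payoffs of the
three workers at $t$ are thus
\[
\{(y,y,y):0\le y\le4\}\ \cup\ \{(y,y,y+2):0\le y\le2\}.
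\]
This set contains $(1,1,1)$ and $(0,0,2)$, but neither $(1,1,2)$ nor $(0,0,1)$.

\medskip
(iii) Write $X$ as the union of polytropes $X_\sigma$, with $\sigma$ an integer modulo
$m\ge2$, repeating a polytrope if necessary. Choose $W\ge1$ so that
$X\subseteq[0,W]^n$ and each $X_\sigma$ is defined by inequalities $x_P\le x_R+c$ with
$P\ne R$ and $|c|\le W$. Define a finite set of \emph{tests} $(P,\sigma,R,\sigma',c)$,
with $P\ne R$ in $\{0,\dots,n\}$, consisting of
\begin{itemize}
\item $(P,\sigma,R,\sigma,c)$ for each inequality $x_P\le x_R+c$ defining $X_\sigma$;
\item $(P,\sigma,R,\sigma',-1)$ for all $P\ne R$ and all $\sigma\ne\sigma'$.
\end{itemize}
Every worker has the type set $\Theta$, which consists of the tests and two further
types $\circ$ and $*$. Let $K$ be the set of profiles at which all workers have the
same type. Identify $K$ with $\Theta$, and let $t=\circ$.

For each $P\in\{0,\dots,n\}$ create a group of $m$ workers and $m$ informed firms,
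indexed modulo $m$. Worker $r$ and firm $r+\sigma$ of group $P$ have the values
\[
a=\varphi_\sigma^P(\theta),\qquad b=3W-\varphi_\sigma^P(\theta),
\]
except that $b=0$ in group 0 at $\theta=*$. All the functions $\varphi$ vanish at
$\circ$ and $*$. At a test $\theta=(P,\sigma,R,\sigma',c)$, let
$\varphi_\sigma^P(\theta)=2W$, let $\varphi_{\sigma''}^R(\theta)=2W$ for all
$\sigma''\ne\sigma'$, and let all the others be zero. At this test, worker 0 of group
$R$ and firm 0 of group $P$ have $a=0$ and $b=W-c$. In all other cases, pairs from
different groups have $a=0$ and $b=-1$.

Consider a stable outcome. Individual rationality at $\circ$ excludes matches across
groups. Within a group all pairs have the same surplus, which is positive at $\circ$.
Hence each group is fully matched, and at each $\theta$ its workers have equal payoffs.
At $\circ$ this says that they receive one wage $y_P$. For fixed $P$, the tests of the
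second kind make the functions $\varphi_\sigma^P$ distinct. So all matched pairs of
group $P$ have one offset $\sigma_P$. Individual rationality at $*$ gives $y_0=0$.

The inequality for the listed pair at the test $\theta=(P,\sigma,R,\sigma',c)$ is
\begin{equation}\label{eq:test}
y_P+\varphi_{\sigma_P}^P(\theta)\le y_R+\varphi_{\sigma_R}^R(\theta)+2W+c.
\end{equation}
If $(\sigma_P,\sigma_R)=(\sigma,\sigma')$, this says $y_P\le y_R+c$. Two groups with
different offsets would thus satisfy both $y_P\le y_R-1$ and $y_R\le y_P-1$. So all
groups have the same offset $\sigma$, and the tests of the first kind give
$y\in X_\sigma$.

Conversely, take $y\in X_\sigma$ and $y_0=0$, and use the offset $\sigma$ in every
group. Payoffs are nonnegative on $K$, and the inequalities within groups are tight.
Inequality \eqref{eq:test} holds for a test whose two offsets are $\sigma$, because
$y\in X_\sigma$. For any other test,
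$\varphi_{\sigma_P}^P(\theta)\le\varphi_{\sigma_R}^R(\theta)$ and
$y_P-y_R\le W\le2W+c$. So the outcome is stable. At $t$, the workers of group $P$ earn
$y_P$ and its firms earn $3W-y_P$, so the realization is faithful.
\end{proof}

\subsection{Proof for Section~\ref{sec:sep}}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take a Boolean formula in conjunctive normal form with $n$ variables. By repeating a
literal if necessary, assume that each clause has at least two entries.

\emph{Agents and types.} Each variable has a firm with two \emph{candidates}, one
worker for each of its two literals. Each clause has a firm with one new candidate for
each entry of the clause. The literal workers have independent types, uniform on
$\pm1$. A clause candidate whose entry is the literal $\ell$ has the same type as
worker $\ell$ with probability $\frac34$ and the opposite type otherwise, independently
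across candidates. At $t$, positive literals have type $+1$ and negative literals have
type $-1$; the other types are arbitrary.

\emph{Values.} A literal worker values every firm at 1 if his type is $+1$, and at 0
otherwise. A clause candidate values every firm at 0. These values are additively
separable. Every firm values each of its own candidates $i$ at $2-s_i$. A clause firm
values the worker of a literal in its clause at 1 if his type is $+1$, and at $-2$
otherwise. All other firm values are $-2$.

\emph{Wages.} Individual rationality requires nonnegative wages, so a firm can employ
only its own candidates. Each firm therefore has an unemployed candidate, who accepts
every positive offer at both types and has expected value 2. In a stable outcome every
firm must then earn at least 2, so it employs one of its candidates at wage 0.

\emph{Blocks.} Fix any such outcome, which is individually rational. Every re-evaluated
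payoff is at least 1. An offer that attracts both types is positive, earns less than 2
and conveys no news, so it does not block. The only other offers ever accepted are
those with $q\in(-1,0]$ to an unemployed literal worker $\ell$, and they attract type
$+1$ alone. For his variable firm and for the firms of clauses containing $\ell$, the
supremum of the profit is 2. For all other firms the profit is negative.

The variable firm's incumbent has a type independent of $s_\ell$, so its re-evaluated
payoff is 2 and it does not block. The same holds for a clause firm whose incumbent
belongs to a literal other than $\ell$. If the incumbent belongs to $\ell$, the
re-evaluated payoff is $\frac32$, and the firm blocks.

Call a literal true if its worker is employed. We have shown that the stable outcomes
correspond to the truth assignments together with a choice of one true entry in each
clause. A stable outcome exists if and only if the formula is satisfiable. The market
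has a description of polynomial size, which proves (ii).

For (i), take a formula whose set of satisfying assignments is $Z$, and designate the
workers of the positive literals. At $t$, each of them earns 1 if employed and 0
otherwise. All other workers earn 0, and all firms earn 2. Finally, a partial order on
$n$ elements embeds in $\{0,1\}^n$ by sending each element to the indicator of the set
of elements weakly below it.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Baldwin and Klemperer(2019)]{bk}
Baldwin, E. and P. Klemperer (2019). Understanding preferences: ``Demand types'', and
the existence of equilibrium with indivisibilities. \emph{Econometrica} 87, 867--932.

\bibitem[Blair(1984)]{blair}
Blair, C. (1984). Every finite distributive lattice is a set of stable matchings.
\emph{Journal of Combinatorial Theory, Series A} 37, 353--356.

\bibitem[Chen and Hu(2024)]{chenhu}
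Chen, Y.-C. and G. Hu (2024). Bayesian stable states. \emph{Games and Economic
Behavior} 145, 102--116.

\bibitem[Develin and Sturmfels(2004)]{ds}
Develin, M. and B. Sturmfels (2004). Tropical convexity. \emph{Documenta Mathematica}
9, 1--27.

\bibitem[En and Faenza(2025)]{enfaenza}
En, C. and Y. Faenza (2025). All finite lattices are stable matching lattices.
arXiv:2504.17916.

\bibitem[G\'acs and K\"orner(1973)]{gacs}
G\'acs, P. and J. K\"orner (1973). Common information is far less than mutual
information. \emph{Problems of Control and Information Theory} 2, 149--162.

\bibitem[Gangam et~al.(2026)]{gangam}
Gangam, R. R., T. Mai, N. Raju and V. V. Vazirani (2026). Robust stable matchings:
Dealing with changes in preferences. arXiv:2601.07959.

\bibitem[Gaubert and Katz(2011)]{gk}
Gaubert, S. and R. D. Katz (2011). Minimal half-spaces and external representation of
tropical polyhedra. \emph{Journal of Algebraic Combinatorics} 33, 325--348.
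arXiv:0908.1586.

\bibitem[Hu(2026)]{hu}
Hu (2026). Work on the structure of Bayesian stable matchings without transfers, cited
here as described in Li (2026).

\bibitem[Joswig and Kulas(2010)]{jk}
Joswig, M. and K. Kulas (2010). Tropical and ordinary convexity combined.
\emph{Advances in Geometry} 10, 333--352.

\bibitem[Li(2026)]{li}
Li, X. (2026). Lone wolves and lattices in Bayesian matching with transfers.
arXiv:2611.34524.

\bibitem[Liu(2020)]{liu}
Liu, Q. (2020). Stability and Bayesian consistency in two-sided markets.
\emph{American Economic Review} 110, 2625--2666.

\bibitem[Liu et~al.(2014)]{lmps}
Liu, Q., G. J. Mailath, A. Postlewaite and L. Samuelson (2014). Stable matching with
incomplete information. \emph{Econometrica} 82, 541--587.

\bibitem[Peralta(2025)]{peralta}
Peralta, E. (2025). Lone wolves just got lonelier. \emph{Games and Economic Behavior},
55--61. doi:10.1016/j.geb.2025.03.010.

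\bibitem[Quint(1991)]{quint}
Quint, T. (1991). Characterization of cores of assignment games. \emph{International
Journal of Game Theory} 19, 413--420.

\bibitem[Shapley and Shubik(1971)]{ss}
Shapley, L. S. and M. Shubik (1971). The assignment game I: The core.
\emph{International Journal of Game Theory} 1, 111--130.

\end{thebibliography}
\end{document}
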